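# Monte Carlo Dropout and the Bayesian Posterior: Joint Predictions and a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo dropout is widely used in place of Bayesian inference. Dropout networks are known to reproduce any pointwise mean and variance, but it has remained open whether, and at what size, they can reproduce the joint predictions of a posterior. We settle this question for Gaussian regression. Let $n$ be the sample size, $p$ the dropout rate and SNR the signal-to-noise ratio. For test sets of size proportional to $n$, the critical width of the last hidden layer is

$$n\cdot\frac{p}{1-p}\cdot\mathrm{SNR}.$$

Below this width, the joint predictive distribution of every dropout network stays away from the Bayesian one in total variation, whatever the prior, the depth and the training method. Above it, three hidden layers achieve vanishing error for a class of priors that includes every Gaussian process with full support. For Gaussian processes of smoothness greater than half the input dimension, the same threshold governs the total number of neurons. For Bayesian neural network priors, a width linear in $n$ is necessary and sufficient.

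## 1. Introduction

Monte Carlo (MC) dropout (Gal & Ghahramani, 2016) keeps the random masks of dropout (Srivastava et al., 2014) at prediction time and treats each masked network as a posterior draw. It requires only one set of weights, which has made it a standard tool for uncertainty quantification.

Its Bayesian interpretation is disputed. Osband (2016) points out that dropout uncertainty need not shrink as data accumulate. Verdoja & Kyrki (2021) relate that uncertainty to the dropout rate, the width and the size of the prediction. Hron et al. (2018) and Le Folgoc et al. (2021) discuss problems with the variational derivation. These works leave open whether some choice of weights gives the right predictions.

There are also positive results. Foong et al. (2020) prove that two hidden layers can approximate any continuous mean and variance functions. Manita et al. (2022) prove universal approximation of deterministic functions under general masks, and Yao (2026) gives rates for Sobolev functions. However, these results do not control the dependence between predictions at different inputs. That dependence is essential for sequential decisions (Wen et al., 2021), and methods with similar marginal predictions can have very different joint predictions (Osband et al., 2022).

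In this paper, we determine how large a dropout network must be to match the joint predictions of a posterior. The results are the following.

- Dropout networks with two hidden layers approximate the law of every continuous random function.
- For every prior, matching the posterior on a test set of size proportional to $n$ requires a last hidden layer of width at least about $n\,\mathrm{SNR}\,p/(1-p)$.
- This constant is attained for Gaussian process priors and random series priors. For smooth Gaussian processes, it is attained with $o(n)$ neurons in all other layers together. For Bayesian neural networks (BNNs), the order $n$ is attained.

## 2. Preliminaries

### 2.1 Notation

Let $\mathcal X=[0,1]^d$, and let $\mathcal C$ be the space of continuous functions on $\mathcal X$ with the supremum norm $\|\cdot\|$. The Hölder space of order $\alpha$ is $\mathcal H^\alpha$. We write $\rho(z)=\max(z,0)$, and $\mathrm{TV}$ for total variation distance. The input distribution $P$ has full support on $\mathcal X$. We put $Ph=\int h\,dP$ and $\operatorname{Var}(h)=P(h-Ph)^2$.

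The dropout rate $p\in(0,1)$ is fixed throughout, and

$$q=1-p,\qquad \kappa=p/q.$$

### 2.2 Data generating process

Let $\Pi$ be a Borel probability measure on $\mathcal C$, and let $\sigma>0$ be known. We draw $f_0\sim\Pi$ and then independent observations

$$X_i\sim P,\qquad Y_i\mid X_i\sim N(f_0(X_i),\sigma^2).\tag{1}$$

The first $n$ observations form $\mathcal D_n$, and $\Pi_n$ is the posterior given $\mathcal D_n$. The symbols $\mathbb P$ and $\mathbb E$ refer to this joint model. To see how the answer depends on $f_0$, we condition on $f_0\in U$ for an arbitrary set $U$ of positive prior probability.

## 3. Dropout Neural Network

### 3.1 The network

A dropout network with $L$ hidden layers is the random function

$$h^{(0)}=x,\qquad h^{(l)}=m^{(l)}\odot\rho(W_lh^{(l-1)}+b_l),\qquad g(x)=W_{L+1}h^{(L)}+b_{L+1}.$$

The entries of the masks $m^{(l)}$ are independent Bernoulli$(q)$ variables. One draw of the masks is used for all $x$. Inputs are not masked, and the weights are unrestricted.

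Let $\mathcal G(M)$ be the class of scalar dropout networks whose last hidden layer has at most $M$ neurons. We use two subclasses. Networks in $\mathcal G_3(M)$ have three hidden layers. Networks in $\mathcal G_{\rm tot}(M)$ have at most $M$ hidden neurons in total.

### 3.2 Joint prediction error

For a law $\nu$ on $\mathcal C$, let $Q^\tau_\nu$ be the law of $\tau$ observations generated as in (1) from a single function drawn from $\nu$. We write $Q^\tau_g$ when $\nu$ is the law of $g$. The smallest error achievable in a class $\mathcal G$ is

$$\Delta_n(\mathcal G,\tau)=\inf_{g\in\mathcal G}\mathrm{TV}\big(Q^\tau_g,\,Q^\tau_{\Pi_n}\big).$$

The infimum is taken after the data are seen, so a lower bound applies to every training method. By continuity, it can be restricted to rational weights. Hence $\Delta_n$ is measurable, and a near-minimizer can be chosen as a measurable function of $\mathcal D_n$.

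### 3.3 Prior distributions

A prior is *continuous along* $h\in\mathcal C$ if its translate by $th$ tends to it in total variation as $t\to0$ (see Bogachev, 2010). These directions form a linear space. We call $\Pi$ **regular** if that space is dense in $\mathcal C$. Regular priors include the following.

- Gaussian processes with full support. Their Cameron–Martin spaces are dense and consist of such directions.
- Uniformly convergent series $\sum_j\theta_j\varphi_j$, where the $\varphi_j$ have dense span and the $\theta_j$ are independent with Lebesgue densities. This follows from the continuity of translation in $L^1$.
- The sum of a draw from a regular prior and any independent continuous random function.

A **BNN prior** is the law of $v_0+\sum_{j\le N}v_jh_j$. Here $N<\infty$ and the continuous features $h_j$ may be random, and $(v_0,\dots,v_N)$ has a Lebesgue density conditionally on them. This allows any prior on the hidden weights and on the architecture.

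## 4. Theoretical results

### 4.1 Approximation of random functions

**Theorem 4.1 (Universality).** *Let $\nu$ be a Borel probability measure on $\mathcal C^J$, and let $\varepsilon>0$. There is a dropout network $g$ with two hidden layers and $J$ outputs that can be coupled with $f\sim\nu$ so that*

$$\Pr\Big(\max_{i\le J}\|g_i-f_i\|>\varepsilon\Big)\le\varepsilon .$$

*One hidden layer does not suffice. Moreover, for every prior, all $n,\tau$ and all $M\ge2$,*

$$\mathbb E\,\Delta_n(\mathcal G_3(M),\tau)\le\int\min\Big\{1,\frac{4\|f\|}{\sigma}\sqrt{\frac{\kappa\tau}{M}}\Big\}\,d\Pi(f).\tag{2}$$

The bound (2) does not depend on $n$. For a fixed number of test points and a fixed accuracy, the last layer therefore need not grow with the sample size. This changes when the test set is comparable in size to the training set.

### 4.2 Width threshold for joint predictions

From now on, fix $\lambda>0$, put $\tau_n=\lceil\lambda n\rceil$, and let $U\subset\mathcal C$ be a Borel set with $\Pi(U)>0$. Define

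$$c^*(f)=\frac{p}{1-p}\cdot\frac{\operatorname{Var}(f)}{\sigma^2},\qquad c_U=\operatorname*{ess\,sup}_{f\in U}c^*(f),$$

where the essential supremum is with respect to $\Pi$.

**Theorem 4.2 (Sharp threshold).**

*(a) For every prior, if $0<c<c_U$, then*

$$\liminf_{n\to\infty}\ \mathbb E\big[\Delta_n(\mathcal G(cn),\tau_n)\mid f_0\in U\big]>0 .$$

*(b) For every regular prior, if $c>c_U$, then*

$$\lim_{n\to\infty}\ \mathbb E\big[\Delta_n(\mathcal G_3(cn),\tau_n)\mid f_0\in U\big]=0 .$$

Taking $U$ to be a small ball identifies the critical width at a function $f$ as $c^*(f)\,n$. This value is the same for all regular priors, all dimensions and all $\lambda$. Part (a) uses only that the network ends with a dropout layer followed by an affine map. It therefore holds for any activation function and any architecture before that layer.

Part (b) needs some condition on the prior. If $\Pi$ is a point mass at a nonconstant function, no finite $c$ suffices (Appendix A.4).

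**Comparison with other works.** The theorems of Foong et al. (2020), Manita et al. (2022) and Yao (2026) concern pointwise moments or deterministic targets. Theorem 4.1 extends the replication argument of the first two papers to laws on function space. Averaging the dropout noise away in this manner works when $M/n\to\infty$, by (2), but the point-mass example shows that it cannot work at linear width. Theorem 4.2(b) instead makes the noise of the last layer part of the posterior uncertainty.

The relation between the variance of a dropout layer and its squared mean appears for linear examples in Osband (2016) and Verdoja & Kyrki (2021). Theorem 4.2 turns it into an obstruction for all networks and all priors, and shows that it is the only obstruction for regular priors.

### 4.3 Bayesian neural network priors

A finite BNN need not be regular. Linear width is nevertheless sufficient.

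**Theorem 4.3 (BNN priors).** *If $\Pi$ is a BNN prior, the conclusion of Theorem 4.2(b) holds whenever*

$$c>\operatorname*{ess\,sup}_{f\in U}\ \kappa\,P(f-\min f)^2/\sigma^2 .$$

### 4.4 Total number of neurons

Theorem 4.2(b) places no bound on the first two layers. With greater depth, the earlier layers can be made negligible.

**Theorem 4.4 (Total size).** *Let $\Pi$ be a centered Gaussian measure with full support, and suppose that $\Pi(\mathcal H^\alpha)=1$ for some $\alpha>d/2$. If $c>c_U$, then*

$$\lim_{n\to\infty}\ \mathbb E\big[\Delta_n(\mathcal G_{\rm tot}(cn),\tau_n)\mid f_0\in U\big]=0 .$$

*The networks can be chosen with depth polylogarithmic in $n$.*

Since $\mathcal G_{\rm tot}(M)\subset\mathcal G(M)$, Theorem 4.2(a) is a matching lower bound. The theorem covers squared exponential priors and Matérn priors of smoothness greater than $d/2$.

## 5. Construction of the network

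We describe the construction informally here. The proofs are in Appendix A.

Suppose that $M_i$ neurons of the last layer all compute $\rho(h_i)$ and have output weight $s_i/(qM_i)$, where $s_i=\pm1$. The network then has the *block output*

$$g=b+\sum_i s_iR_i\,\rho(h_i),\qquad R_i\sim\frac{\operatorname{Bin}(M_i,q)}{qM_i}.\tag{3}$$

The multipliers $R_i$ are independent of each other and of the random features $h_i$. They have mean $1$ and variance $\kappa/M_i$.

Let $b=Pf_0$. One block carries an approximation of $\rho(f_0-b)$, and a second carries an approximation of $\rho(b-f_0)$. A block that carries $h$ creates variance $\kappa Ph^2/M_i$ in the unit direction of $h$ in $L^2(P)$. A regular posterior has variance about $\sigma^2/n$ in that direction. It can thus absorb the noise once $M_i>\kappa nPh^2/\sigma^2$.

The two functions have disjoint supports, so their constraints do not interact. The two widths add up to $\kappa n\operatorname{Var}(f_0)/\sigma^2$.

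The earlier layers draw from the posterior with this amount of noise removed. What remains of that draw after subtracting $b$ and the two carried functions is uniformly small. Two further blocks carry it with negligible error.

For Theorem 4.4, the earlier layers have $o(n)$ neurons. Averaging in such layers would add errors larger than $n^{-1/2}$, so we make them compute exactly despite dropout.

## 6. Discussion

We have found the size at which MC dropout can reproduce Bayesian joint predictions in Gaussian regression. For a given last-layer width $M$ proportional to $n$, the threshold corresponds to the critical dropout rate $M/(M+n\,\mathrm{SNR})$.

The positive results are existence statements. They do not show that the usual dropout objective finds the required weights. Indeed, Ziyin et al. (2022) show that optimizing a stochastic network drives its variance to zero as the width grows. Our statements also assume a known noise level and a function drawn from the prior. The exact constant for finite BNN priors, and the total size for rough Gaussian processes, remain open.

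## Appendix A. Proofs for Main Theorems

### A.1 Additional notations

We write $\Rightarrow$ for convergence in distribution, and $\prec,\preceq$ for the positive definite and semidefinite orders. For $t\in\mathbb R^J$ and $a\in\mathcal C^J$, we put $t\cdot a=\sum_it_ia_i$.

### A.2 Auxiliary lemmas

The first lemma bounds the noise of a dropout layer from below.

**Lemma A.1.** *Let $T=\sum_{j\le M}m_jw_j-t+\gamma\zeta$, where $w_j,t,\gamma$ are real numbers, and $m_j\sim$ Bernoulli$(q)$ and $\zeta\sim N(0,1)$ are independent. With $C_0=8/(pq)$,*

$$ET^2\ge\frac{\kappa t^2}{M+\kappa}+\gamma^2,\qquad ET^4\le C_0(ET^2)^2 .$$

*If $ET^2\ge v>0$, then $E\min(T^2,H)\ge v-C_0v^2/H$ for every $H>0$.*

*Proof.* Put $s=q\sum_jw_j$. By Cauchy–Schwarz,

$$ET^2=(s-t)^2+pq\sum_jw_j^2+\gamma^2\ge(s-t)^2+\kappa s^2/M+\gamma^2 .$$

Minimizing over $s$ gives the first bound.

Each independent centered summand has kurtosis at most $1/(pq)$, which exceeds $3$. Their sum therefore has kurtosis at most $1/(pq)$. The second bound follows from $(x+y)^4\le8(x^4+y^4)$.

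Finally, let $y=vT^2/ET^2\le T^2$, and take expectations in $\min(y,H)\ge y-y^2/H$. ∎

**Lemma A.2.** *For any coupling of random functions $f$ and $g$,*

$$\mathrm{TV}(Q_f^\tau,Q_g^\tau)\le E\min\{1,\sqrt\tau\,\|f-g\|/\sigma\}.$$

*Proof.* Use the same inputs for both samples and condition on them and on $(f,g)$. The total variation distance between $N(y,\sigma^2I)$ and $N(y',\sigma^2I)$ is at most $|y-y'|_2/\sigma$. ∎

The next lemma is Doob's (1949) consistency argument.

**Lemma A.3.** *For a Borel set $B\subset\mathcal C$, let $A_n=\{\Pi_n(B)>1/2\}$. Then $\mathbb P(A_n\,\triangle\,\{f_0\in B\})\to0$.*

*Proof.* For every monomial $\varphi$, we have $n^{-1}\sum_iY_i\varphi(X_i)\to P(f_0\varphi)$ almost surely. Since $P$ has full support, the map $f\mapsto(P(f\varphi))_\varphi$ is a continuous injection between Polish spaces. Its inverse is therefore Borel, and $f_0$ is almost surely a measurable function of the infinite sample. Martingale convergence gives $\Pi_n(B)\to1_B(f_0)$. ∎

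The last lemma is used only for Theorem 4.4. It combines redundant storage, as in von Neumann (1956) and Zlokapa et al. (2022), with the standard device of retransmitting an erased message.

**Lemma A.4.** *Let $\Phi:\mathcal X\times\{0,1\}^N\to\mathbb R^4$ be a ReLU network without dropout, with $L\ge1$ hidden layers of width $N\ge4$. Let $k\in\mathbb N$. There is a stack of $2Lk+3$ dropout layers with $O(NLk^3)$ neurons, and there are mutually independent functions of its masks*

$$\xi_1,\dots,\xi_N\sim\text{Bernoulli}(q),\qquad\chi_{i\ell}\sim\text{Bernoulli}(q^2)\quad(i\le4,\ \ell\le k),$$

*with the following property. With probability at least $1-7NLk(1-q^2)^k$, the masked outputs of the last layer are $\chi_{i\ell}\,\rho(\Phi_i(x,\xi))$ for all $x\in\mathcal X$.*

*Proof.* Let $v^{(1)},\dots,v^{(L)}$ be the preactivations of $\Phi$, and put $v^{(L+1)}=\Phi$. Thus $v^{(l+1)}=b_{l+1}+W_{l+1}\rho(v^{(l)})$. Choose $\Lambda$ so that $\Lambda/2$ bounds the absolute coordinates of $v^{(1)}$ and of

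$$b_{l+1}+W_{l+1}\big(\mu\odot\rho(v^{(l)})\big)$$

for all $x,\xi,l$ and all $\mu\in\{0,1\}^N$. Put $T=Lk+1$ and $C_t=(T-t)\Lambda$.

*Registers.* A register holding $v$ at time $t$ consists of $k$ neurons in layer $2t+1$ with masked outputs $z_\ell=\chi_\ell\,\rho(C_t+v)$. Here $|v|\le\Lambda$, and the flags $\chi_\ell\in\{0,1\}$ depend only on the masks. The register is *alive* if some flag equals one. For $t<T$, we have $C_t+v\ge0$.

*Probes.* A probe with threshold $a\ge0$ consists of the $k$ neurons

$$\rho\Big(z_\ell-\sum_{j<\ell}z_j-a\Big),\qquad\ell\le k,$$

in the next layer. If the register is alive, only the neuron at the first index with flag one can be nonzero. The masked outputs of the probe therefore sum to $\omega\,\rho(C_t+v-a)$, where $\omega$ is that neuron's mask. If the register is not alive, define $\omega$ as the first mask of the probe. Given all earlier layers, the variables $\omega$ of different probes are independent Bernoulli$(q)$.

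*One round.* Apply $k$ probes with threshold $0$ to a live register at time $t<T$. Their sums are $y_\ell=\omega_\ell(C_t+v)$. Let $\delta$ be a linear function of the masked outputs of the probe layer, with $|\delta|\le\Lambda$. In the following layer compute

$$\rho(y_\ell-\Lambda+\delta)=\omega_\ell\,\rho(C_{t+1}+v+\delta),\qquad\ell\le k.$$

After masking, this is a register holding $v+\delta$ at time $t+1$. Its flags are independent Bernoulli$(q^2)$, given everything up to time $t$.

*Schedule.* At time $0$, create registers holding the coordinates of $v^{(1)}(x,0)$. Put $N$ constant neurons of value one in layer $2$, and let $\xi$ be their masks. In the first round, add $v^{(1)}(x,\xi)-v^{(1)}(x,0)$, which is linear in $\xi$.

Then run $L$ stages of $k$ rounds. Stage $l$ starts with *source* registers holding $v^{(l)}$, and with new *target* registers holding the constants $b_{l+1}$. In each round, give source $i$ one extra probe with threshold $C_t$. Its sum is $e_i=\omega\rho(v_i)$, where $v_i$ is the current source value. Add $-e_i$ to source $i$, and add $W_{l+1}e$ to the targets.

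After the first round in which this probe has $\omega=1$, the source value is nonpositive, and the source sends nothing more. If every source has such a round, the targets end the stage holding exactly $v^{(l+1)}$. The old sources are then discarded. The choice of $\Lambda$ bounds all values and increments. Since $C_T=0$, the last registers give the claimed outputs.

*Counting.* There are at most $2N(T+1)\le6NLk$ registers. Each fails to be alive with probability at most $(1-q^2)^k$. Each of the $NL$ sources fails to send with probability $p^k\le(1-q^2)^k$. A union bound gives the stated probability. Each round uses $O(Nk^2)$ neurons. The final flags are independent of $\xi$ because $T\ge2$. ∎

### A.3 Proof of Theorem 4.1

**Step 1: two hidden layers.** By separability, $\nu$ can be coupled with a finitely supported law $\sum_i\pi_i\delta_{f^{(i)}}$ so that the distance exceeds $\varepsilon/4$ with probability at most $\varepsilon/4$.

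Put $k$ constant neurons of value one in the first layer, and let $\xi\in\{0,1\}^k$ be their masks. Each value of $\xi$ has probability at most $\max(p,q)^k$. For large $k$, we can therefore partition $\{0,1\}^k$ into classes whose probabilities are within $\varepsilon/4$ of $(\pi_i)$ in total variation.

Set $F(x,\xi)=f^{(i)}(x)$ on class $i$. This function is continuous on a compact subset of $\mathbb R^{d+k}$. By universal approximation (Leshno et al., 1993), a ReLU network with one hidden layer is uniformly within $\varepsilon/4$ of $F$.

Supply each $x_j$ to this network as the sum of $r$ masked copies of $\rho(x_j)=x_j$, divided by $qr$. Replace each of its hidden neurons by $r$ masked copies, with outgoing weights divided by $qr$. The result is a dropout network with two hidden layers. It differs from the preceding network only through finitely many multipliers, which tend to one in probability as $r\to\infty$. The output is continuous in these multipliers, uniformly in $(x,\xi)$. A large $r$ proves the first claim.

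**Step 2: one hidden layer.** In this case the variance at $x$ is $pq\sum_jv_j^2\rho(w_j^\top x+b_j)^2$. It is convex in $x$, as Foong et al. (2020) observe.

Suppose that such networks converge in law, so that their values at each $x$ are tight. The last claim of Lemma A.1, with $H=2C_0v$ and $v$ large, shows that the second moments are bounded. The fourth moments are then bounded too, so the variances converge. Every limit therefore has a convex variance function. This excludes $\zeta h$ when $\zeta\sim N(0,1)$ and $h^2$ is not convex.

**Step 3: block outputs.** Consider a block output (3) with $\sum_iM_i\le M$. Approximate the joint law of its features by Step 1, and use those affine outputs as the preactivations of a third hidden layer. Letting the approximation error tend to zero and applying Lemma A.2 gives

$$\Delta_n(\mathcal G_3(M),\tau)\le\mathrm{TV}(Q_g^\tau,Q^\tau_{\Pi_n})\quad\text{for every such block output }g.\tag{4}$$

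Now take $f\sim\Pi_n$ and $g=R_+\rho(f)-R_-\rho(-f)$, with two blocks of size $\lfloor M/2\rfloor\ge M/4$. Then $E|R_\pm-1|\le2\sqrt{\kappa/M}$. Lemma A.2, Jensen's inequality and $\mathbb E\,\Pi_n=\Pi$ give (2). ∎

### A.4 Proof of Theorem 4.2(a)

We exhibit a statistic that varies more under dropout predictions than under the true model.

Choose $c'\in(c,c_U)$, and choose $\psi$ in the support of the restriction of $\Pi$ to $U\cap\{c^*\ge c'\}$. By continuity, $c^*(\psi)>c$. In particular, $V=\operatorname{Var}(\psi)>0$. Fix $v'$, $v$ and $H$ with

$$1+\frac1\lambda<v'<v<\frac{c^*(\psi)}c+\frac1\lambda,\qquad v-\frac{C_0v^2}H>v' .$$

For a sample $\mathcal S$, let $\hat\beta(\mathcal S)$ be the least squares slope of $Y$ on $\psi(X)$, fitted with an intercept. Set it to zero if $\psi$ is constant on the sample. For a test sample $\mathcal S$ of size $\tau_n$, define

$$T=\frac{\sqrt{nV}}\sigma\big(\hat\beta(\mathcal S)-\hat\beta(\mathcal D_n)\big),\qquad F=\min(T^2,H).$$

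**Step 1: a true test sample.** For $f\in\mathcal C$, put

$$\beta_f=\frac{P[(\psi-P\psi)f]}V,\qquad e_f=f-Pf-\beta_f(\psi-P\psi),\qquad\omega_f=\frac{P[(\psi-P\psi)^2e_f^2]}{\sigma^2V}.$$

These quantities are continuous in $f$, with $\beta_\psi=1$ and $\omega_\psi=0$. Let $B$ be the intersection of $U$ with a ball around $\psi$, chosen small enough that every $f\in B$ satisfies

$$(1+1/\lambda)(1+\omega_f)\le v',\qquad\beta_f^2\,c^*(\psi)/c+1/\lambda>v.\tag{5}$$

By the choice of $\psi$, we have $\Pi(B)>0$.

Fix $f_0=f\in B$. For a sample of size $m$ from (1), the central limit theorem gives

$$\sqrt m\,(\hat\beta-\beta_f)\Rightarrow N\big(0,\sigma^2(1+\omega_f)/V\big).$$

If $\mathcal S$ is a new sample from $f$, it follows that $T\Rightarrow N(0,(1+1/\lambda)(1+\omega_f))$. Denoting the resulting statistic by $F_{\rm true}$, we obtain

$$\limsup_n\mathbb E[F_{\rm true}\mid f_0=f]\le v'.\tag{6}$$

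**Step 2: a dropout test sample.** Choose $g_n\in\mathcal G(cn)$, depending on $\mathcal D_n$, with error at most $\Delta_n+1/n$. Write

$$g_n=b+\sum_{j\le M}m_jh_j,\qquad M\le cn,$$

where the $m_j$ are the masks of the last hidden layer. Draw $\mathcal S$ from $Q^{\tau_n}_{g_n}$.

Condition on $\mathcal D_n$, the test inputs and all earlier masks. The empirical variance $\hat V$ of $\psi$ on the test inputs tends to $V$ in probability. When $\hat V>0$, the slope is linear in the responses and vanishes on constants. Thus $b$ drops out, and $T$ has the form in Lemma A.1 with

$$t=\frac{\sqrt{nV}}\sigma\hat\beta(\mathcal D_n),\qquad\gamma^2=\frac{nV}{\tau_n\hat V}.$$

Given $f_0=f\in B$, the quantity $\kappa t^2/(cn+\kappa)+\gamma^2$ tends in probability to $\beta_f^2c^*(\psi)/c+1/\lambda$. This limit exceeds $v$ by (5). Lemma A.1 therefore gives

$$\liminf_n\mathbb E[F_{\rm drop}\mid f_0=f]\ge v-C_0v^2/H.\tag{7}$$

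**Step 3: comparison.** Given $\mathcal D_n$, the true test sample has law $Q^{\tau_n}_{\Pi_n}$. Since $0\le F\le H$,

$$\mathbb E[F_{\rm drop}-F_{\rm true}\mid\mathcal D_n]\le H(\Delta_n+1/n).$$

Multiply by the indicator of the event $A_n$ from Lemma A.3, and take expectations. By that lemma, we may replace $1_{A_n}$ by $1_B(f_0)$ at a cost of $o(1)$. Fatou's lemma, (6) and (7) yield

$$\liminf_n\mathbb E[\Delta_n1_B(f_0)]\ge\frac{\Pi(B)}H\Big(v-\frac{C_0v^2}H-v'\Big)>0 .$$

Since $B\subset U$, this proves the claim. ∎

For $\Pi=\delta_\psi$ with $\psi$ nonconstant, replace $\hat\beta(\mathcal D_n)$ by $1$ in the definition of $T$. The true limiting variance becomes $1/\lambda$, while the dropout bound remains $c^*(\psi)/c+1/\lambda$. The same proof then applies for every $c>0$.

### A.5 Proof of Theorems 4.2(b) and 4.3

Both results follow from one local statement.

**Lemma A.5.** *Let $J\in\{1,2\}$, and let $a:\mathcal C\to\mathcal C^J$ be Borel. Suppose that, for $f\sim\Pi$, the law of $f+t\cdot a(f)$ tends to $\Pi$ in total variation as $t\to0$. Let $b\in\mathbb R$ and $\delta\ge0$, and let $c_0,\dots,c_J>0$ satisfy $2c_0+\sum_{i\ge1}c_i<c$. Suppose that every $f$ in a Borel set $B$ satisfies:*

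1. *$a_1(f)\ge0$, and $a_2(f)\le0$ if $J=2$;*
2. *$G(f)/\sigma^2\prec\operatorname{diag}(c_1,\dots,c_J)/\kappa$, where $G(f)_{ij}=P(a_i(f)a_j(f))$;*
3. *$\|f-b-\sum_ia_i(f)\|\le\delta$.*

*Then*

$$\limsup_n\mathbb E\big[\Delta_n(\mathcal G_3(cn),\tau_n)1_B(f_0)\big]\le\frac{2\delta}\sigma\sqrt{\frac{\lambda\kappa}{c_0}}\ \Pi(B).$$

*Proof.* We perturb the prior so that the posterior contains an exact Gaussian component. We then replace part of that component by dropout noise.

**Step 1: perturbing the prior.** Define an auxiliary model $\mathbb P'$ as follows. Draw $r\sim\Pi$ and $t\sim N(0,n^{-1/2}I_J)$ independently. Generate $\mathcal D_n$ from $f'=r+t\cdot a(r)$, and let $\Pi_n'$ be the conditional law of $f'$ given $\mathcal D_n$.

By assumption, $\epsilon_n=\mathrm{TV}(\text{law of }f',\Pi)\to0$. The joint laws of the function and the data in the two models also differ by at most $\epsilon_n$. Replacing one data marginal by the other and using the triangle inequality gives

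$$\mathbb E'\,\mathrm{TV}(\Pi_n,\Pi_n')\le2\epsilon_n.\tag{8}$$

We have $\|f'-r\|\to0$ in probability. Approximating $1_B$ in $L^1(\Pi)$ by bounded Lipschitz functions, and using $\epsilon_n\to0$, shows that $\mathbb P'(1_B(f')\ne1_B(r))\to0$. With $A_n$ as in Lemma A.3, we conclude that

$$\mathbb P'(A_n\triangle\{r\in B\})\to0,\qquad\mathbb E[\Delta_n1_B(f_0)]=\mathbb E'[\Delta_n1_{A_n}]+o(1).\tag{9}$$

**Step 2: splitting the posterior.** Given $(r,\mathcal D_n)$, the vector $t$ has a Gaussian law $N(\mu,\Sigma)$ with

$$\Sigma^{-1}=n\big(G_n(r)/\sigma^2+n^{-1/2}I_J\big).$$

Here $G_n(r)$ is the empirical Gram matrix of $a(r)$ on the training inputs. Put $\Gamma=\operatorname{diag}(\kappa/c_1,\dots,\kappa/c_J)$ and $E_n=\{\Sigma\succeq\Gamma/n\}$. The inputs are independent of $r$. Hence condition 2 and the law of large numbers give $\mathbb P'(r\in B,\,E_n^c)\to0$.

We can therefore realize the same model as follows. First draw $(r,\mathcal D_n)$. Then draw $t'\sim N(\mu,\Sigma-1_{E_n}\Gamma/n)$. Finally set

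$$t=t'+1_{E_n}Z/\sqrt n,$$

where $Z\sim N(0,\Gamma)$ is independent of $(r,\mathcal D_n,t')$. Since $t\to0$ in probability, so does $t'$. Define

$$u=r-b-\sum_ia_i(r)+t'\cdot a(r).\tag{10}$$

On $\{r\in B\}$, condition 3 gives $\|u\|\le\delta+o_{\mathbb P'}(1)$.

**Step 3: replacing $Z$ by dropout noise.** Take $J$ blocks of sizes $\lfloor c_in\rfloor$, with multipliers $R_i$. Take two more blocks of size $\lfloor c_0n\rfloor$, with multipliers $R_+$ and $R_-$. The multipliers are independent, and

$$\sqrt n(R_i-1)\Rightarrow N(0,\kappa/c_i),\qquad\sqrt n(R_\pm-1)\Rightarrow N(0,\kappa/c_0).\tag{11}$$

Couple them with $Z$, independently of $(r,\mathcal D_n,t')$, so that $\sqrt n(R_i-1)-Z_i\to0$ in probability. With $s_1=1$ and $s_2=-1$, put

$$g=b+\sum_{i\le J}s_iR_i\,\rho(s_ia_i(r))+R_+\rho(u)-R_-\rho(-u).\tag{12}$$

Given $\mathcal D_n$, this is a block output with at most $cn$ neurons, and $f'$ has law $\Pi_n'$. On $\{r\in B\}\cap E_n$, condition 1 gives

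$$g-f'=\sum_{i\le J}\Big(R_i-1-\frac{Z_i}{\sqrt n}\Big)a_i(r)+(R_+-1)\rho(u)-(R_--1)\rho(-u).$$

On this event,

$$\sqrt n\,\|g-f'\|\le\delta\sqrt n\big(|R_+-1|+|R_--1|\big)+o_{\mathbb P'}(1).$$

By (4), (8), (9) and Lemma A.2,

$$\mathbb E[\Delta_n1_B(f_0)]\le\mathbb E'\big[1_B(r)\min\{1,\sqrt{\tau_n}\,\|g-f'\|/\sigma\}\big]+o(1).$$

The lemma follows from (11) and the independence of $R_\pm$ from $r$. ∎

**Proof of Theorem 4.2(b).** Fix $\varepsilon>0$ and a function $\psi$ with $c^*(\psi)<c$. Put

$$b=P\psi,\qquad\psi_1=\rho(\psi-b),\qquad\psi_2=-\rho(b-\psi).$$

Then $P(\psi_1\psi_2)=0$ and $P\psi_1^2+P\psi_2^2=\operatorname{Var}(\psi)$. We can thus choose $c_i>\kappa P\psi_i^2/\sigma^2$ for $i=1,2$, and $c_0>0$, with $2c_0+c_1+c_2<c$.

For $\delta>0$, regularity gives directions of continuity $a_1,a_2$ with

$$\|a_1-\psi_1-\delta/8\|\le\delta/8,\qquad\|a_2-\psi_2+\delta/8\|\le\delta/8 .$$

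Use them as a constant map $a$. The continuity assumption of Lemma A.5 follows from the triangle inequality. Conditions 1 and 3 hold on the open ball of radius $\delta/2$ around $\psi$. For small $\delta$, condition 2 holds as well, and $2\delta\sqrt{\lambda\kappa/c_0}/\sigma\le\varepsilon$. Hence

$$\limsup_n\mathbb E[\Delta_n1_B(f_0)]\le\varepsilon\,\Pi(B)$$

for every Borel subset $B$ of this ball.

By separability, countably many such balls cover $\{c^*<c\}$, which contains almost all of $U$. Make them disjoint and sum the bounds. The sum is justified because $\mathbb E[\Delta_n1_B(f_0)]\le\Pi(B)$. We obtain $\limsup_n\mathbb E[\Delta_n1_U(f_0)]\le\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 4.3.** Fix $\psi$ with $\kappa P(\psi-\min\psi)^2/\sigma^2<c$. Choose $b<\min\psi$, $c_1>\kappa P(\psi-b)^2/\sigma^2$ and $c_0>0$ so that $2c_0+c_1<c$. Take $J=1$ and $a_1(f)=f-b$.

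The map $f\mapsto f+t(f-b)$ acts on the output weights $(v_0,\dots,v_N)$ by an affine map that tends to the identity as $t\to0$. Such maps act continuously on $L^1$ densities. Conditioning on the features and using bounded convergence verifies the continuity assumption of Lemma A.5.

Conditions 1–3 hold on a ball around $\psi$, with $\delta=0$. The covering argument above completes the proof. ∎

### A.6 Proof of Theorem 4.4

We follow the proof of Theorem 4.2(b), with $a_1,a_2$ chosen in the Cameron–Martin space. It suffices to realize (12) up to an error $o_{\mathbb P'}(n^{-1/2})$, using $o(n)$ neurons before the last hidden layer. The multipliers need not be binomial. The error estimate in Lemma A.5 uses only (11) and their independence from each other and from $(r,\mathcal D_n,t')$.

**Step 1: reduction to finitely many coefficients.** The Cameron–Martin space is contained in $\mathcal H^\alpha$. Indeed, for $h$ in that space, both $\mathcal H^\alpha$ and $\mathcal H^\alpha+h$ have full measure, so they intersect. It follows that the function $u$ in (10) has Hölder norm $O_{\mathbb P'}(1)$.

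Given $\mathcal D_n$, the function $r$ is Gaussian. The mean $\mu$ is affine in $r$, while $\Sigma$ and $E_n$ do not depend on $r$. Hence $u$ is also Gaussian given $\mathcal D_n$.

Let $S_mh$ be the tensor Chebyshev expansion of $h$, truncated to degrees below $m$ in each variable. It has $K=m^d$ coefficients, each a linear functional bounded by $2^d\|h\|$. Jackson's theorem and the bound on the Lebesgue constant (Mason, 1980) give

$$\|h-S_mh\|\le Cm^{-\alpha}(\log m)^d\|h\|_{\mathcal H^\alpha}.$$

Take $m=\lceil n^\gamma\rceil$ with $1/(2\alpha)<\gamma<1/d$. The truncation errors of $a_1$, $a_2$ and $u$ are then $o_{\mathbb P'}(n^{-1/2})$, and $K=O(n^{\gamma d})$ with $\gamma d<1$.

Given $\mathcal D_n$, write the coefficients of $S_mu$ as $\theta+A\zeta$ with $\zeta\sim N(0,I_K)$. With probability tending to one, the data satisfy $\mathbb P'(2^d\|u\|\le n\mid\mathcal D_n)\ge3/4$. For such data, each coefficient is a Gaussian variable that lies in $[-n,n]$ with probability at least $3/4$. Its mean and standard deviation are thus at most $2n$ in absolute value, and so are all entries of $\theta$ and $A$. We restrict attention to such data.

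**Step 2: a sampler without dropout.** Put $k=\lceil\log^2n\rceil$. We use three standard components.

- *Gaussian variables.* Von Neumann's (1951) pairing method turns $O(k^2)$ Bernoulli$(q)$ bits into $3k$ fair bits, with failure probability at most $2^{-k}$. Regard these as the leading digits of a uniform variable, and invert the normal distribution function by bisection and Taylor expansion. This is a Boolean circuit of size polynomial in $k$. Its output lies in $[-k,k]$ and is within $2^{-k}$ of a standard normal variable, except with probability $O(2^{-k})$. ReLU neurons implement the gates through $1-y$ and $\rho(y+y'-1)$.
- *Products.* Two numbers in $[-D,D]$ can be multiplied to accuracy $2^{-k}$ with $O(k+\log D)$ neurons (Yarotsky, 2017, Proposition 3, after rescaling).
- *Chebyshev polynomials.* With $y=2x_i-1$, use $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-y$. This computes all degrees below $m$ with $O(m)$ products in $O(\log m)$ levels. Each level amplifies the error by at most a constant factor. The tensor basis needs $O(K)$ further products.

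The map $\zeta\mapsto\theta+A\zeta$ is a single affine layer. All errors are amplified by at most a polynomial in $n$, whereas $2^{-k}$ decays faster than any polynomial.

We obtain a ReLU network $\Phi(x,\xi)$ of width $K(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$. Given $\mathcal D_n$, its Bernoulli inputs can be coupled with $u$ so that

$$\Phi(\cdot,\xi)=(a_1,-a_2,u,-u)+o_{\mathbb P'}(n^{-1/2})\quad\text{uniformly on }\mathcal X.\tag{13}$$

Apply Lemma A.4 with this $k$. The resulting stack has polylogarithmic depth and $K(\log n)^{O(1)}=o(n)$ neurons. Its failure probability tends to zero.

**Step 3: the last hidden layer.** Consider one of the four outputs, and write $z=\rho(\Phi_i(x,\xi))$. Let $\bar c\in\{c_0,c_1,c_2\}$ be the constant of its block, and put $M=\lfloor\bar cn\rfloor$. The stack supplies $z_\ell=\chi_\ell z$ for $\ell\le k$. Averaging these copies leaves an error of order $k^{-1/2}$, which we cancel with $o(M)$ neurons.

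Put

$$\eta=k^{-1/4},\qquad k_0=\lceil\eta^{-1/2}\rceil,\qquad M'=\lceil\eta M\rceil,\qquad M''=M-k_0M',$$

so that $M''=(1-o(1))M$. Let

$$S=\frac{1-\eta}{q^2k}\sum_{\ell\le k}\chi_\ell .$$

By Chebyshev's inequality, $1-2\eta\le S\le1$ with probability tending to one. Also with probability tending to one, $\chi_\ell=1$ for some $\ell\le k_0$. Note that $Sz$ is a linear function of the $z_\ell$.

Use $M''$ neurons that compute $\rho(Sz)=Sz$, each with output weight $1/(qM'')$. For each $\ell\le k_0$, add a group of $M'$ neurons that compute

$$\rho\Big(z_\ell-\sum_{j<\ell}z_j-Sz\Big),$$

each with output weight $1/(qM')$. On the two events above, this expression equals $(1-S)z$ at the first $\ell$ with $\chi_\ell=1$. It equals zero at every other $\ell$.

The block therefore contributes $Rz$, where

$$R=SR''+(1-S)R'.$$

Here $R''$ is the normalized mask count of the $M''$ neurons. The variable $R'$ is that of the first group with $\chi_\ell=1$, or of group $1$ if there is none. We have

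$$\sqrt n(R-1)=S\sqrt n(R''-1)+(1-S)\sqrt n(R'-1).$$

The first term converges in distribution to $N(0,\kappa/\bar c)$. The second is $O_{\mathbb P'}(\eta\cdot\eta^{-1/2})$, which tends to zero. Thus (11) holds.

The four multipliers are independent of each other and of $\xi$, and their law does not depend on the data. Give the blocks the signs in (12), and use the output bias $b$. By (13), the network equals (12) up to $o_{\mathbb P'}(n^{-1/2})$.

Its total number of hidden neurons is at most $(2c_0+c_1+c_2)n+o(n)$, which is below $cn$ for large $n$. The bound of Lemma A.5 therefore holds with $\mathcal G_{\rm tot}(cn)$ in place of $\mathcal G_3(cn)$. The covering argument of Theorem 4.2(b) completes the proof. ∎
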